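\documentclass[authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pv}{\Psi^{\mathrm{val}}_n}
\newcommand{\Pc}{\Psi^{\mathrm{card}}_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\softp}{sp}

\begin{document}
\begin{frontmatter}
\title{Minimax Regret of Deck-of-cards-based Ordinal Regression, Attained by a Sparse Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian Deck-of-cards-based Ordinal Regression (B-DOR) learns an additive value function from rankings in which a Decision Maker marks preference intensity with blank cards. For $N$ linear segments, at most $K$ cards per gap and $n$ observations, its known regret bound grows at least as $(N+K)\ln n$. We determine the minimax regret up to universal constants, jointly in $n$, $N$, $K$, the number $m$ of criteria and the radius $M$ of the comparator class, whenever it is below one nat per observation. The cards cost $K\ln(2+(n+M)/K)$. The cost of the value function is logarithmic in $n$ only once $M^2n$ exceeds $N^3/m$. Before that it passes through a square-root regime and a cube-root regime, in which $N$ enters only through a logarithm. One prior with no tuning parameter attains all these rates on every sequence of answers and needs no floor on the card bands. For a fixed model, it also lowers the coefficient of $\ln n$ to $(N+K)/2$. The change of prior is necessary: every log-concave prior on monotone value functions, including the Gamma priors used so far, has worst-case regret of order at least $\min\{n,N\}$.
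\end{abstract}
\end{frontmatter}

\section{Introduction}
In Multiple Criteria Decision Aiding, ordinal regression infers a value function from holistic judgements of a Decision Maker (DM) \citep{jls}. The Deck-of-cards-based Ordinal Regression of \citet{barbati} enriches such judgements with blank cards, which tell how far apart two consecutive levels of a ranking are. Following the online treatment of pairwise comparisons by \citet{grillo25}, \citet{gz} gave the cards a cumulative-link likelihood. They proved that their algorithm BAYES-DOR has logarithmic regret on every sequence of answers.

That guarantee charges at least $\ln n$ for every parameter. It is therefore uninformative when the marginal value functions have many characteristic points, as do the general value functions of \citet{greco}, where every observed performance is such a point. It also requires a positive floor on the width of the card bands, and it comes with no lower bound. One cannot tell from it whether a flexible model is really expensive, or whether the expense is due to the prior or to the analysis.

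Two lines of work bear on this question. For logistic regression with $d$ parameters, Bayesian mixtures have regret of order $d\ln n$ \citep{kn,foster}, and \citet{shamir} gives upper and lower bounds as functions of the dimension and the norm of the comparator. Recent contributions concern computation \citep{digennaro} and fixed designs \citep{chardon}. These results involve no card thresholds and do not use the fact that the features come from monotone functions. Closest to this work is the online isotonic regression of \citet{kkm}. For one monotone function on $n$ points, each queried once, they obtain regret $O(n^{1/3}\ln^{2/3}n)$ by mixing over a grid of step functions. They also prove a lower bound $\Omega(n^{1/3})$ and show that the uniform prior has linear regret. In B-DOR, a sum of $m$ monotone functions is observed through differences and through an unknown card scale. We find the order of the regret for this model, logarithmic factors included. Our contributions are:
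\begin{itemize}
\item \emph{A sparse prior and its regret bound} (Sections~\ref{sec:prior}--\ref{sec:upper}). The prior does not depend on the horizon, the radius or the floor. Its bound has a numerical constant, and for a fixed model it at least halves the leading coefficient of \citet{gz};
\item \emph{A matching lower bound for all algorithms} (Section~\ref{sec:lower}). Up to a universal factor, the rate cannot be improved as long as it is below one nat per observation;
\item \emph{A limit on log-concave priors} (Section~\ref{sec:role}). No choice of the hyperparameters admitted in BAYES-DOR avoids a cost linear in the number of segments.
\end{itemize}

Section~\ref{sec:background} recalls the model and the known guarantee. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Structure and background}\label{sec:background}
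We keep the model of \citet{gz} and write $K$ for their $e_{\max}$. The symbol $\asymp$ denotes equality up to universal positive factors.

\subsection{Additive value functions}
Alternatives are evaluated on criteria $g_1,\dots,g_m$. The marginal value function $u_j$ is non-decreasing, linear on each of the $\gamma_j\ge1$ segments between the characteristic points $c_j^0<\dots<c_j^{\gamma_j}$, and constant outside their range, with $u_j(c_j^0)=0$. Put
\[
w_j^k=u_j(c_j^k)-u_j(c_j^{k-1}),\qquad
v_j^k(a)=\min\Bigl\{1,\max\Bigl\{0,\frac{g_j(a)-c_j^{k-1}}{c_j^k-c_j^{k-1}}\Bigr\}\Bigr\}.
\]
The value of an alternative $a$ is $\sum_ju_j(g_j(a))=\bm v(a)^\top\bm w$, where $\bm w\in[0,\infty)^N$ and $N=\sum_j\gamma_j$. Two immediate properties drive the analysis.
\begin{enumerate}
\item[(P1)] $u_j(g_j(a))$ is a convex combination of $u_j(c_j^0),\dots,u_j(c_j^{\gamma_j})$, with coefficients that do not depend on $\bm w$.
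\item[(P2)] A difference $\bm v(a)-\bm v(b)$ can be prescribed separately on each criterion. There it can be plus or minus the indicator of any run of consecutive segments. It can also be any number in $[-1,1]$ on one segment and zero on the others.
\end{enumerate}

\subsection{Gap observations and their likelihood}
In each session the DM sorts some alternatives into levels and puts $e\in\{0,\dots,K\}$ cards between adjacent levels. Each gap gives an observation $(\bm x,e)$, where $\bm x$ is the average of $\bm v$ over the upper level minus its average over the lower level. Let $0=\theta_0\le\theta_1\le\dots\le\theta_K$ be thresholds, $\theta_{K+1}=\infty$, and $\Delta_e=\theta_e-\theta_{e-1}$ for $1\le e\le K$. With $\bm\phi=(\bm w,\bm\Delta)$, $z=\bm x^\top\bm w$ and $\sigma(u)=1/(1+\eu^{-u})$, the observation has likelihood
\[
P(\succ,e\mid\bm x,\bm\phi)=\sigma(z-\theta_e)-\sigma(z-\theta_{e+1}).
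\]
This is the probability that $z$ plus a logistic error falls in the band $[\theta_e,\theta_{e+1})$. The identity $\sigma(u)-\sigma(u')=\sigma(u)\sigma(-u')(1-\eu^{u'-u})$ splits the log-loss as
\begin{equation}\label{eq:split}
-\ln P(\succ,e\mid\bm x,\bm\phi)=\softp(\theta_e-z)+\softp(z-\theta_{e+1})+\psi(\Delta_{e+1}),
\end{equation}
where $\softp(u)=\ln(1+\eu^u)$, $\psi(u)=-\ln(1-\eu^{-u})$, and the last two terms are absent if $e=K$. Note that $0\le\softp'\le1$ and $0\le\softp''\le1/4$.

\subsection{Sequential prediction and minimax regret}
Let $\mathcal L_T(\bm\phi)$ be the sum of \eqref{eq:split} over the $n=n_T$ gaps of the first $T$ sessions. For $\rho\ge0$ and $M>K\rho$, the comparator class is
\[
\Phi_{\rho,M}=\{(\bm w,\bm\Delta):\ \bm w\ge0,\ \Delta_e\ge\rho\text{ for all }e,\ \|\bm w\|_1+\|\bm\Delta\|_1\le M\}.
\]
The cumulative loss of Bayesian updating from a prior $\pi$ is the negative log marginal likelihood, so its regret is
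\[
\mathcal R_T(\pi)=-\ln\int\eu^{-\mathcal L_T(\bm\phi)}\,\pi(\dif\bm\phi)-\inf_{\bm\phi\in\Phi_{\rho,M}}\mathcal L_T(\bm\phi).
\]
BAYES-DOR takes $\rho>0$ and independent Gamma priors on $w_j^k$ and $\Delta_e-\rho$, with shapes $\alpha,\alpha_\Delta\ge1$. For shapes above one, Theorem~3.1 of \citet{gz} states that
\begin{equation}\label{eq:old}
\mathcal R_T\le C^{\mathrm B}_{\rho,M}+(\alpha N+\alpha_\Delta K)\ln n .
\end{equation}

For sessions with more than two levels, the product of the gap likelihoods is a composite likelihood. For a session with two alternatives, the model is a probability distribution on the $2(K+1)$ answers (direction, cards). We therefore define the minimax regret through such \emph{pair sessions}. In each of $n$ sessions, an adversary presents two alternatives with arbitrary performances, the algorithm announces a distribution on the answers, and the adversary picks the answer. We denote by $V_n$ the infimum over algorithms of the worst-case log-loss regret against $\Phi_{\rho,M}$. Upper bounds will hold for arbitrary sessions, and lower bounds will use pair sessions only.

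\section{Minimax B-DOR}\label{sec:main}
\subsection{A sparse prior}\label{sec:prior}
The prior $\pi^\star$ makes the value function and the thresholds independent.

\paragraph{Value function} Draw $p$ uniformly from $(0,1)$ and, independently, $\beta$ from the exponential distribution with rate one. Given $(p,\beta)$, the increments $w_j^k$ are independent. Each is zero with probability $1-p$, and is otherwise exponential with rate $\beta$. This is a spike-and-slab prior \citep{mb} with a learned sparsity level and a learned scale.

\paragraph{Thresholds} If $K\ge1$, draw $J\in\{0,1,\dots\}$ with probability $1/((J+1)(J+2))$. Then draw integers $0\le d_1\le\dots\le d_K=J$ uniformly among the $\binom{K-1+J}{J}$ possibilities. Finally, draw $\bm\theta$ uniformly from the cell
\[
\mathcal C_{\bm d}=\{0<\theta_1<\dots<\theta_K:\ \lfloor\theta_e\rfloor=d_e\text{ for all }e\}.
\]

\subsection{The regret of the sparse prior}\label{sec:upper}
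Let $\nu=M^2n$. For real $s\ge1$ define
\[
H(s)=\begin{cases}s\ln(\eu N/s),&s\le N,\\ N\ln(\eu s/N),&s\ge N,\end{cases}
\qquad\qquad G(s)=\frac{\nu\min\{m,s\}}{s^2}.
\]
Roughly, $H(s)$ is the cost of describing a value function made of $s$ steps of height $M/s$, and $G(s)$ is the loss caused by rounding to such a function. Both are continuous, $H$ is increasing and $G$ is decreasing. The rate is $\Psi_n=\Pv+\Pc$, where
\[
\Pv=\min_{s\ge1}\{H(s)+G(s)\},\qquad \Pc=K\ln\Bigl(2+\frac{n+M}{K}\Bigr),
\]
and $\Pc=0$ if $K=0$. The minimum has the following closed form (\ref{app:rest}):
\begin{equation}\label{eq:regimes}
\Pv\asymp\begin{cases}
\ln(\eu N), & \nu\le\ln(\eu N),\\[2pt]
\sqrt{\nu\ln(\eu N^2/\nu)}, & \ln(\eu N)\le\nu\le m^2\ln(\eu N/m),\\[2pt]
(m\nu)^{1/3}\ln^{2/3}\bigl(\eu N^3/(m\nu)\bigr), & m^2\ln(\eu N/m)\le\nu\le N^3/m,\\[2pt]
N\ln(\eu m\nu/N^3), & \nu\ge N^3/m .
\end{cases}
\end{equation}

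\begin{theorem}[Regret of the sparse prior]\label{thm:upper}
Let $M\ge1$ and $\rho\ge0$. For every sequence of sessions with $n=n_T\ge1$ gap observations,
\[
\mathcal R_T(\pi^\star)\le10\,\Psi_n .
\]
If $\rho>0$, then also $\mathcal R_T(\pi^\star)\le\frac{N+K}{2}\ln n+C$, where $C$ depends only on $m,N,K,\rho$ and $M$.
\end{theorem}

The proof is in \ref{app:upper}. The first bound holds for all horizons and radii at once, and it does not involve the floor. For example, fix $m$, $K$ and $M$, and let $N$ be proportional to $n$. The right-hand side of \eqref{eq:old} then grows faster than $n$, while Theorem~\ref{thm:upper} gives $O(n^{1/3}\ln^{2/3}n)$. The second bound shows that nothing is lost in the setting of \eqref{eq:old}. Its coefficient is the classical one half per parameter \citep{rissanen,kn}.

\subsection{A matching lower bound}\label{sec:lower}
\begin{theorem}[Minimax regret of B-DOR]\label{thm:lower}
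There is a universal constant $c>0$ with the following property. If $m\ge2$, $\gamma_1=\dots=\gamma_m$, $M\ge1$ and $K\rho\le M/4$, then for every $n\ge1$,
\[
c\min\{n,\Psi_n\}\ \le\ V_n\ \le\ \min\{10\,\Psi_n,\ n\ln(2K+2)\}.
\]
\end{theorem}

The upper bounds come from Theorem~\ref{thm:upper} and from the uniform prediction. The lower bound is proved in \ref{app:lower}.

Thus $V_n\asymp\Psi_n$ whenever $\Psi_n\le n$, and $\pi^\star$ attains this order. When $\Psi_n>n$, every algorithm can be made to lose a constant per observation. In particular, along any sequence of models satisfying the hypotheses, the average regret can be made to vanish if and only if $\Psi_n=o(n)$. For the analyst, \eqref{eq:regimes} says that adding characteristic points has a roughly linear price until $N$ reaches $(mM^2n)^{1/3}$, and only a logarithmic price afterwards. The adversary in our proof repeats questions, so the theorem does not address the logarithmic gap in the protocol of \citet{kkm}.

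\subsection{The role of the prior}\label{sec:role}
The improvement over \eqref{eq:old} cannot come from a finer analysis of BAYES-DOR.

\begin{proposition}[Log-concave priors]\label{prop:lc}
Let $M\ge1$ and $K\rho\le M/2$. Suppose that the $\bm w$-marginal of $\pi$ is a log-concave probability measure on $[0,\infty)^N$. Then the worst-case regret of $\pi$ over $n$ pair sessions is at least $c\min\{n,N\}-C$, for universal constants $c,C>0$. If the $w_j^k$ are independent Gamma variables with shape $\alpha$ and rate $\beta$, it is also at least $\alpha N\ln\bigl(1+\lfloor n/N\rfloor/(2\beta)\bigr)$.
\end{proposition}

The proof is in \ref{app:rest}. The first claim is the analogue, for our model and for all log-concave priors, of the failure of the uniform prior found by \citet{kkm}. It applies even if the hyperparameters are tuned to $n$, $N$ and $M$. So in the example after Theorem~\ref{thm:upper}, the regret of BAYES-DOR is in fact linear in $n$. The second claim shows that the term $\alpha N\ln n$ in \eqref{eq:old} is unavoidable for the Gamma prior.

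\section{Conclusion}\label{sec:conclusion}
The price of learning from deck-of-cards answers is the sum of a term for the card scale and a term for the value function. The latter depends on the number of criteria as well as on the number of segments. A single sparse prior attains the resulting rate, and no log-concave prior on monotone value functions does.

Several questions remain. The universal constants are not sharp, and for $\Psi_n>n$ we locate $V_n$ only within a factor of order $\ln(2K+2)$. The lower bound assumes equally many segments on all criteria. Like \eqref{eq:old}, our guarantees concern exact inference and the prediction of answers. The posterior under $\pi^\star$ is not log-concave, and we make no claim about the cost of sampling it or about its empirical ranking accuracy.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix a comparator in $\Phi_{\rho,M}$ with finite loss, and write it as $(\bm w,\bm\theta)$. For any distribution $Q$ on the parameters, Jensen's inequality gives the standard bound \citep[see][]{kn}
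\begin{equation}\label{eq:var}
-\ln\int\eu^{-\mathcal L_T}\dif\pi^\star\le\E_Q\mathcal L_T+\KL(Q\,\|\,\pi^\star).
\end{equation}
We perturb $\bm w$ and $\bm\theta$ separately, and write $\pi^\star_w$ and $\pi^\star_\theta$ for the two factors of the prior. The first perturbation is a randomised version of the grid of \citet{kkm}. For $s\le m$ it plays the role of Maurey's sampling argument \citep{pisier}.

\begin{lemma}\label{lem:w}
For each $s\ge1$ there are a random vector $\bm\xi$ and a random $\tilde{\bm w}\ge0$, with conditional law $Q_{\bm\xi}$ given $\bm\xi$, such that for all strictly increasing thresholds $\bm\theta'$,
\begin{multline*}
\E\mathcal L_T(\tilde{\bm w},\bm\theta')-\mathcal L_T(\bm w,\bm\theta')+\E\,\KL(Q_{\bm\xi}\,\|\,\pi^\star_w)\\
\le H(s)+3\min\{N,s\}+\tfrac{13}{12}G(s)+\ln(N+1)+\ln(M+1).
\end{multline*}
The right-hand side is at most $6(H(s)+G(s))$.
\end{lemma}

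\begin{proof}
\emph{Construction.} Let $\delta=M/s$, $U_{jk}=u_j(c_j^k)$ and $W_j=U_{j\gamma_j}$, so that $\sum_jW_j\le M$. Take independent variables $\xi_j$ uniform on $[0,1)$ and $\zeta_{jl}$, $l\ge1$, uniform on $(-\delta/2,\delta/2)$. Put $\zeta_{j0}=0$ and
\[
l_{jk}=\lfloor U_{jk}/\delta+\xi_j\rfloor,\qquad \tilde U_{jk}=\delta l_{jk}+\zeta_{j,l_{jk}} .
\]
Then $\tilde U_{j0}=0$, $\tilde U_{jk}$ is non-decreasing in $k$, and $\E\tilde U_{jk}=U_{jk}$. Let $\tilde{\bm w}$ be the vector of increments of $\tilde U$.

\emph{Loss.} The variance of $\delta l_{jk}$ is $\delta^2f(1-f)$, where $f$ is the fractional part of $U_{jk}/\delta$. It is therefore at most $\min\{\delta^2,\delta W_j\}$. The term $\zeta_{j,l_{jk}}$ is conditionally centred and adds $(\delta^2/12)\Pr(l_{jk}\ge1)\le\min\{\delta^2,\delta W_j\}/12$.

By (P1), the contribution of criterion $j$ to $\bm x^\top(\tilde{\bm w}-\bm w)$ is a difference of two convex combinations of the errors $\tilde U_{jk}-U_{jk}$. Its standard deviation is at most twice the largest standard deviation of these errors. The criteria are independent, so
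\[
\Var(\bm x^\top\tilde{\bm w})\le\tfrac{13}{3}\min\{m\delta^2,\delta M\}=\tfrac{13}{3}\,G(s)/n .
\]
The second derivative of \eqref{eq:split} in $z$ is at most $1/2$, and $\E\tilde{\bm w}=\bm w$. Hence the expected total loss increases by at most $\frac{13}{12}G(s)$.

\emph{Divergence.} Given $\bm\xi$, the support of $\tilde{\bm w}$ is the fixed set of segments where $l_{jk}>l_{j,k-1}$. Call its size $i$. The $i$ distinct positive levels of $\tilde U$ are independent and uniform on intervals of length $\delta$. Passing from levels to increments has unit Jacobian, so $Q_{\bm\xi}$ has constant density $\delta^{-i}$ on a subset of this face of the orthant. Put $r=\min\{N,s\}$. Since $i\le N$, $i\le\sum_jl_{j\gamma_j}$ and $\E\sum_jl_{j\gamma_j}\le s$, we have $\E i\le r$.

On the same face, write $Z=1+\|\tilde{\bm w}\|_1$. For any $p_0\in(0,1)$ and $\beta_0>0$, the prior density satisfies
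\[
\frac{1}{(N+1)\binom Ni}\int_0^\infty\beta^i\eu^{-\beta Z}\dif\beta
\ \ge\ \frac{p_0^i(1-p_0)^{N-i}\,\beta_0^i\,\eu^{-\beta_0Z}}{(N+1)Z}.
\]
Here we used $\binom Nip_0^i(1-p_0)^{N-i}\le1$ and restricted the integral to $\beta\ge\beta_0$. Choose $p_0=r/(N+r)$ and $\beta_0=r/M$. Then $1\le1/(\delta p_0\beta_0)\le2Ns/r^2$. Since $\E Z\le M+1\le2M$,
\[
\E\,\KL(Q_{\bm\xi}\,\|\,\pi_w^\star)\le r\ln\frac{2Ns}{r^2}+N\ln\Bigl(1+\frac rN\Bigr)+2r+\ln(N+1)+\ln(M+1).
\]
The first term is at most $r\ln(\eu Ns/r^2)=H(s)$ and the second is at most $r$. This proves the first claim.

For the last claim, note that $r\le H(s)$, $\ln(N+1)\le H(1)\le H(s)$, and
\[
\ln(M+1)\le\ln(2s)+\ln(M/s)\le\ln(\eu s)+M^2/s^2\le H(s)+G(s).\qedhere
\]
\end{proof}

The next proof applies, inside one cell, the shrinking argument of \citet{bk} for universal portfolios.

\begin{lemma}\label{lem:theta}
Let $K\ge1$. There is a random $\tilde{\bm\theta}$, with law $Q'$, such that
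\[
\E\mathcal L_T(\bm w,\tilde{\bm\theta})-\mathcal L_T(\bm w,\bm\theta)+\KL(Q'\,\|\,\pi^\star_\theta)\le10\,\Pc .
\]
If $\rho>0$, another choice makes the left-hand side at most $\frac K2\ln n+C(K,\rho,M)$.
\end{lemma}

\begin{proof}
Let $d_e=\lfloor\theta_e\rfloor$. The cell $\mathcal C_{\bm d}$ is convex and its closure contains $\bm\theta$. Since $d_K\le M$, its prior probability is at least $(M+2)^{-2}(\eu(1+M/K))^{-K}$.

Take $\eta=K/(K+n)$ and $\tilde{\bm\theta}=(1-\eta)\bm\theta+\eta\bm\theta'$, with $\bm\theta'$ uniform on $\mathcal C_{\bm d}$. Then $|\tilde\theta_e-\theta_e|\le\eta$ and $\tilde\Delta_e\ge(1-\eta)\Delta_e$. Concavity of $1-\eu^{-u}$ gives $\psi(\tilde\Delta_e)\le\psi(\Delta_e)-\ln(1-\eta)$. By \eqref{eq:split}, each loss increases by at most
\[
2\eta-\ln(1-\eta)\le\frac{3\eta}{1-\eta}=\frac{3K}{n}.
\]
The law $Q'$ is uniform on a fraction $\eta^K$ of the cell. The left-hand side is thus at most
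\[
4K+K\ln(1+n/K)+K\ln(1+M/K)+2\ln(M+2).
\]
This is at most $10\Pc$, because $\Pc\ge K\ln2$ and $(2+M/K)^K\ge M+2$.

If $\rho>0$, instead add to $\theta_1,\dots,\theta_K$ independent errors uniform on $[-\eta,\eta]$, with $\eta=\min\{\rho,1\}/(4\sqrt n)$. Then $\tilde\Delta_e\ge\rho/2$, and $\psi''(u)=1/(4\sinh^2(u/2))\le4/\rho^2$ for $u\ge\rho/2$. The errors are centred, so each expected loss increases by at most $\eta^2/12+4\eta^2/(3\rho^2)\le1/n$. On $\{0<\theta_1<\dots<\theta_K\le M+1\}$, the prior density is bounded below by a positive constant that depends only on $K$ and $M$. Hence the divergence is at most $K\ln(1/(2\eta))+C(K,M)$.
\end{proof}

To finish, take $\tilde{\bm\theta}$ independent of $(\bm\xi,\tilde{\bm w})$, apply \eqref{eq:var} to $Q_{\bm\xi}\otimes Q'$, and average over $\bm\xi$. The regret against $(\bm w,\bm\theta)$ is at most the sum of the bounds in the two lemmas; the second is absent if $K=0$. The best $s$ gives $6\Pv+10\Pc\le10\Psi_n$. For the second claim take $s=\sqrt n$, for which $H(s)\le N+\frac N2\ln n$ and $G(s)\le mM^2$. \qed

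\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Here $c$ denotes a positive universal constant that may change from line to line, and $\gamma=N/m$. We often use $\ln(1+\varepsilon u)\ge\varepsilon\ln(1+u)$ for $u\ge0$ and $0\le\varepsilon\le1$. We also use the following consequence of H\"older's inequality:
\begin{equation}\label{eq:holder}
\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}.
\end{equation}

\subsection*{Three tools}
An \emph{interview} consists of at most $n$ pair sessions. Each answer is reduced to a \emph{label}. The pair and the labelling rule of a session may depend on the earlier labels. Let $P_{\bm\phi}(\bm y)$ be the probability of the label sequence $\bm y$ under $\bm\phi$. For $\mathcal F\subseteq\Phi_{\rho,M}$, put $S=\sum_{\bm y}\sup_{\bm\phi\in\mathcal F}P_{\bm\phi}(\bm y)$. The first lemma is the lower-bound argument of \citet{shtarkov}, in the adaptive form of \citet{lar}.

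\begin{lemma}\label{lem:sh}
Suppose that an algorithm has regret at most $R$ on all sequences of $n$ pair sessions. Let $q$ be the law that its predictions induce on the labels of an interview. Then $P_{\bm\phi}(\bm y)\le\eu^Rq(\bm y)$ for all $\bm y$ and all $\bm\phi\in\Phi_{\rho,M}$. Consequently $V_n\ge\ln S$.
\end{lemma}

\begin{proof}
Pad the interview to $n$ sessions, using constant labels. For complete sequences of answers, the inequality is the definition of regret. Sum it over the answer sequences with labels $\bm y$. Taking the supremum over $\mathcal F$ and summing over $\bm y$ then gives $S\le\eu^R$.
\end{proof}

\begin{lemma}\label{lem:bern}
For $k\ge0$ independent binary labels whose common success probability ranges over an interval $[a,a+\lambda]\subset(0,1)$, we have $S\ge1+\lambda\sqrt k/3$.
\end{lemma}

\begin{proof}
Let $k\ge1$, and let $B_j(p)$ be the probability of $j$ successes. This function is unimodal, so its maximum over the interval is $B_j(a)+\int_a^{a+\lambda}(B_j')_+$. Also $B_j'(p)=B_j(p)(j-kp)/(p(1-p))$. Summing over $j$, with $X$ binomial with parameters $(k,p)$, we get
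\[
S=1+\int_a^{a+\lambda}\frac{\E|X-kp|}{2p(1-p)}\,\dif p .
\]
The variance of $X$ is $v=kp(1-p)$, and its fourth central moment is at most $v+3v^2$. By \eqref{eq:holder}, the integrand is at least $k/(2\sqrt{1+3v})\ge\sqrt{k/7}$.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $\mathcal F$ be indexed by $\bm\zeta\in[0,\Lambda]^D$. Suppose that for each $i\le D$ and $u\in[0,\Lambda]$, some pair has a binary label with success probability $\sigma(\zeta_i-u)$. Then, for $n\ge D$,
\[
V_n\ge c\min\bigl\{n,\ D\ln\bigl(1+\Lambda\sqrt{n/D}\bigr)\bigr\}.
\]
\end{lemma}

\begin{proof}
Give $k=\lfloor n/D\rfloor\ge n/(2D)$ sessions to each coordinate. The sum $S$ factorises over the coordinates. It suffices to find, for one coordinate, an interview whose sum $S_1$ satisfies $\ln S_1\ge c\min\{k,\ln(1+\Lambda\sqrt k)\}$.

If we always take $u=0$, the success probability covers an interval of length at least $\min\{\Lambda,1\}/5$. Lemma~\ref{lem:bern} gives $S_1\ge1+\min\{\Lambda,1\}\sqrt k/15$, which is enough when $\Lambda<8$.

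For $\Lambda\ge8$, we may instead bisect $[0,\Lambda]$ for $J=\min\{k,\lfloor\log_2\Lambda\rfloor-1\}$ sessions. Each session queries the midpoint, and keeps the upper half after a success and the lower half otherwise. The final interval has length at least $2$, so its centre gives every observed label probability at least $\sigma(1)$. Thus $S_1\ge(2\sigma(1))^J$ and $\ln S_1\ge c\min\{k,\ln\Lambda\}$. The better of the two interviews suffices, since $\ln(1+\Lambda\sqrt k)\le\ln\Lambda+\ln(1+\sqrt k)$.
\end{proof}

\subsection*{The cost of the value function}
In this part all $\Delta_e$ equal $\rho$, so every $\bm w\ge0$ with $\|\bm w\|_1\le M/2$ is admissible. The label is the declared direction $y\in\{-1,1\}$, which has probability $\sigma(yz)$. For $r$ a power of two, $\bm O=(o_{ij})$ denotes an $r\times r$ Hadamard matrix: its entries are $\pm1$ and $\bm O\bm O^\top=\bm O^\top\bm O=r\bm I$.

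\begin{lemma}\label{lem:val}
For every $s\ge1$, $V_n\ge c\min\{H(s),G(s),n\}$.
\end{lemma}

\begin{proof}
\emph{Case 1: $s\le N$.} We run binary searches, as for thresholds in \citet{littlestone}, in parallel on disjoint groups of criteria. A weighing design \citep{hotelling} separates the searches. The quantity we estimate is an offset Rademacher average in the sense of \citet{rs}.

We may assume $s\le n$. Indeed, if $n<s\le N$, then $H(n)\ge n$ and $G(n)\ge G(s)$, so the claim at $s$ follows from the claim at $n$.

\emph{Comparators.} Let $r$ be the largest power of two not exceeding $\min\{m,s\}$, and let $q=\max\{1,\lfloor s/m\rfloor\}$. Form $r$ disjoint \emph{lanes} of $\lfloor m/r\rfloor$ criteria each. List the segments of a lane criterion by criterion, and cut from this list $q$ disjoint blocks of $b=\lfloor\gamma\lfloor m/r\rfloor/q\rfloor$ consecutive segments.

If $s\le m$, then $q=1$ and $s/2<r\le s$. If $s>m$, then $m/2<r\le m$ and $s/(2m)\le q\le s/m\le\gamma$. In both cases
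\[
s/4\le rq\le s,\qquad b\ge\max\{1,N/(2s)\}.
\]
So $d=\lfloor\log_2(b+1)\rfloor$ is at least $\max\{1,\log_2(N/s)-2\}$, and $rqd\ge H(s)/16$.

Put $\delta=\min\{M/(2s),1/(2\sqrt r)\}$. A comparator selects a position $p\in\{1,\dots,2^d\}$ in each block. It has increment $\delta$ on the $p$-th segment of the block if $p<2^d$, and all its other increments are zero. Thus $\|\bm w\|_1\le rq\delta\le M/2$.

For $k<2^d$, the first $k$ increments of a block sum to $\delta\,\mathbf 1\{p\le k\}$. A binary search for $p$ makes $d$ such comparisons. Searching the blocks one after another, each lane offers $qd$ successive comparisons, and every sequence of outcomes in all the lanes is consistent with some comparator.

\emph{Interview.} Let $\tau$ be the largest multiple of $r$ not exceeding $\tau_0=\min\{n,1/(4\delta^2)\}$. Since $\tau_0\ge r$, we have $\tau>\tau_0/2$. Put $a=\delta\sqrt\tau\le1/2$. The interview has $J=\min\{qd,\lfloor n/\tau\rfloor\}$ stages of $\tau$ sessions, and each stage performs the next comparison in every lane.

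Within a stage, the sign vectors $(\varepsilon_{t1},\dots,\varepsilon_{tr})$, $t\le\tau$, run $\tau/r$ times through the rows of $\bm O$. In session $t$, the vector $\bm x$ equals $\varepsilon_{ti}$ on the block prefix being tested in lane $i$, and zero elsewhere. This is possible by (P2). At the end of the stage, set $Y_i=\sum_t\varepsilon_{ti}y_t$, and continue the search in lane $i$ as if the outcome were $\chi_i=\mathbf 1\{Y_i>0\}$.

For each label sequence, choose a comparator consistent with all these outcomes. In a given stage it has $z_t=\delta\sum_i\varepsilon_{ti}\chi_i$. We have $\ln(2\sigma(u))=u/2-\ln\cosh(u/2)\ge u/2-u^2/8$. By orthogonality of the columns of $\bm O$,
\[
\sum_{t\le\tau}\ln\bigl(2\sigma(y_tz_t)\bigr)\ge\frac\delta2\sum_{i\le r}(Y_i)_+-\frac{ra^2}{8}.
\]
If the labels are independent uniform signs, \eqref{eq:holder} gives $\E(Y_i)_+\ge\sqrt\tau/(2\sqrt3)$. The expectation of the right-hand side is then at least $r\bigl(a/(4\sqrt3)-a^2/8\bigr)\ge ra/16$. Since $S=\E\sup_{\bm\phi}\prod_t2\sigma(y_tz_t)$, with the product over all stages, Jensen's inequality and Lemma~\ref{lem:sh} give $V_n\ge Jra/16$.

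If $J=\lfloor n/\tau\rfloor$, then $J\ge n/(2\tau)$. Using $a\ge2a^2$, we get
\[
V_n\ge nr\delta^2/16\ge c\min\{G(s),n\}.
\]
Otherwise $J=qd$ and $n\ge2\tau>\tau_0$. Then $\tau_0=1/(4\delta^2)$, so $a>1/3$ and $V_n\ge rqd/48\ge cH(s)$.

\emph{Case 2: $s>N$.} If $n<N$, Case 1 at $s=N$ gives $V_n\ge c\min\{G(N),n\}$, which is enough. So let $n\ge N$.

For $m\ge3$, let $r$ be the largest power of two with $2r+1\le m$. For $m=2$, let $r=1$. Then $m/4\le r\le m$. Put $\Lambda=M/(4\gamma\sqrt r)$ and $D=r\gamma$, so that $N/4\le D\le N$. Given $\bm\zeta^1,\dots,\bm\zeta^\gamma\in[0,\Lambda]^r$, let $\bm\omega^k=\bm O^\top\bm\zeta^k/r$ and set
\[
w_j^k=(\omega_j^k)_+,\qquad w_{r+j}^k=(\omega_j^k)_-\quad(j\le r),\qquad w_m^1=M/4,
\]
with all other increments zero. When $m=2$, we take $\bm O=(1)$, so the negative parts vanish, and we omit the entries with index $r+j$ here and below. Since $\|\bm\omega^k\|_1\le\sqrt r\|\bm\omega^k\|_2=\|\bm\zeta^k\|_2\le\sqrt r\Lambda$, we have $\|\bm w\|_1\le M/2$.

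Given $i\le r$, $k\le\gamma$ and $u\in[0,\Lambda]$, property (P2) provides a pair with $x_j^k=o_{ij}$ and $x_{r+j}^k=-o_{ij}$ for $j\le r$, with $x_m^1=-4u/M$, and with zeros elsewhere. For this pair, $z=\zeta_i^k-u$. Let $X=\sqrt{m\nu/N^3}$, so that $\Lambda\sqrt{n/D}\ge X/4$. Lemma~\ref{lem:loc} gives
\[
V_n\ge c\min\{n,N\ln(1+X)\}.
\]
With $\kappa=s/N>1$, we have $H(s)=N\ln(\eu\kappa)$ and $G(s)=NX^2/\kappa^2$. If $\kappa\le X$, then $H(s)\le3N\ln(1+X)$. If $\kappa>X$, then $G(s)\le N\min\{1,X\}\le2N\ln(1+X)$. Either way the claim follows.
\end{proof}

If $G(1)\le H(1)$, then $n\le G(1)\le H(1)$, and Lemma~\ref{lem:val} at $s=1$ gives $V_n\ge cn$. Otherwise there is $s^*$ with $H(s^*)=G(s^*)\ge\Pv/2$, and we apply the lemma there. In both cases
\begin{equation}\label{eq:lowval}
V_n\ge c\min\{n,\Pv\}.
\end{equation}

\subsection*{The cost of the cards}
Let $K\ge1$ and $h=M/(3K)$. Set $w_1^1=M/2$ and all other increments to zero. By (P2), every $z\in[0,M/2]$ can be produced. Consider thresholds with $|\theta_e-eh|\le h/8$ for $1\le e\le K$. They satisfy $\Delta_e\ge3h/4\ge\rho$ and $\theta_K\le3M/8$, so they are admissible. We prove
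\begin{equation}\label{eq:lowcard}
V_n\ge c\min\{n,\Pc\}.
\end{equation}

\emph{Wide bands: $M\ge K$.} Write $\theta_e=eh-h/8+\zeta_e$ with $\zeta_e\in[0,\Lambda]$ and $\Lambda=h/4\ge1/12$. Present a pair with $z=eh-h/8+u$. Call the answer a success unless the first alternative is preferred with at least $e$ cards. The success probability is $\sigma(\zeta_e-u)$.

If $n\le K$, Lemma~\ref{lem:loc} applied to $D=n$ of the thresholds gives $V_n\ge cn$. If $n>K$, apply it with $D=K$. Then \eqref{eq:lowcard} follows from $2+x+y\le(1+x\sqrt y)^2$, for $x=M/K\ge1$ and $y=n/K\ge1$.

\emph{Narrow bands: $M<K$.} Now $K\ge2$ and $h<1/3$. Fix $\theta_e=eh$ for even $e$, and let the odd thresholds vary. For $1\le i\le\lfloor K/2\rfloor$, the \emph{double band} $i$ is the fixed interval $[\theta_{2i-2},\theta_{2i})$, of length $2h$. The threshold $\theta_{2i-1}$ splits it into the bands for $2i-2$ and $2i-1$ cards. Put $\bar z_i=\lfloor(2i-1)h\rfloor$.

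Draw the values $z_1,\dots,z_n$ of the sessions independently and uniformly from $\{0,\dots,\lfloor M/3\rfloor\}$. This set contains every $\bar z_i$ and has at most $4M/3$ elements. Session $t$ \emph{hits} $i$ if $z_t=\bar z_i$ and the answer lies in double band $i$. The label records which $i$ is hit, if any, and in that case which of its two bands contains the answer.

Every point of double band $i$ is within $4/3$ of $\bar z_i$, and on $[-4/3,4/3]$ the logistic density lies between $1/8$ and $1/4$. This has two consequences.
\begin{itemize}
\item The number $n_i$ of hits on $i$ is binomial, with mean $\mu_i\ge n\cdot\frac{3}{4M}\cdot\frac{2h}{8}=\frac{n}{16K}$.
\item Given a hit on $i$, the probability of the lower band depends only on $\theta_{2i-1}$, and it covers an interval of length at least $\frac{h/32}{h/2}=\frac1{16}$.
\end{itemize}
Given $z_1,\dots,z_n$, the law of the pattern of hits is the same for all our comparators. Given also this pattern, the likelihood factorises over $i$. By Lemma~\ref{lem:bern}, the sum $S$ for these $z_t$ is at least $\E[\prod_i(1+\sqrt{n_i}/48)\mid z_1,\dots,z_n]$. Apply Lemma~\ref{lem:sh}, average over the $z_t$, and use Jensen's inequality:
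\[
V_n\ge\sum_i\E\ln\bigl(1+\sqrt{n_i}/48\bigr)\ge\frac1{96}\sum_i\E\ln(1+n_i).
\]
If $\mu_i\le1$, then $\Pr(n_i\ge1)\ge1-\eu^{-\mu_i}\ge\mu_i/2$. If $\mu_i>1$, the Paley--Zygmund inequality gives $\Pr(n_i\ge\mu_i/2)\ge1/8$. So $\E\ln(1+n_i)\ge c\ln(1+\mu_i)$, and $V_n\ge cK\ln(1+n/K)$. For $n\le K$ this is at least $cn$. For $n>K$ it is at least $c\Pc$, because $M<K$. This proves \eqref{eq:lowcard}.

Adding \eqref{eq:lowval} and \eqref{eq:lowcard} proves the theorem. \qed

\section{Remaining proofs}\label{app:rest}
\begin{proof}[Proof of \eqref{eq:regimes}]
If $\nu=G(1)\le H(1)$, then $H(1)\le\Pv\le2H(1)$. Otherwise let $H(s^*)=G(s^*)$. By monotonicity, $H(s^*)\le\Pv\le2H(s^*)$. Comparing $H$ and $G$ at $s=m$ and at $s=N$ shows that the last three ranges in \eqref{eq:regimes} correspond to $s^*\le m$, $m\le s^*\le N$ and $s^*\ge N$.

Put $\kappa=\max\{N/s^*,s^*/N\}$ and $L=\ln(\eu\kappa)$, so that $1\le L\le\kappa$. In the three ranges, the equation $H(s^*)=G(s^*)$ reads, respectively,
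\[
\kappa^2/L=N^2/\nu,\qquad\kappa^3/L=N^3/(m\nu),\qquad\kappa^2L=m\nu/N^3 .
\]
The corresponding values of $H(s^*)$ are $\sqrt{\nu L}$, $(m\nu)^{1/3}L^{2/3}$ and $NL$. Each left-hand side above lies in $[\kappa,\kappa^3]$. Hence $L$ is within a factor $3$ of one plus the logarithm of the right-hand side.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lc}]
Let $R$ be the worst-case regret of $\pi$. We use the declared directions as labels, and index the segments by $i\le N$, with unit vectors $\bm\iota_i$. Since $R\ge0$ by Lemma~\ref{lem:sh}, we may assume in the first claim that $n$ and $N$ exceed a universal constant.

Let $B=\{\|\bm w\|_1\le1\}$. We claim that some $i$ satisfies
\begin{equation}\label{eq:tail}
\pi(B\cap\{w_i\ge1/4\})\le\eu^{-N/8}.
\end{equation}
This is clear if $\pi(B)=0$. Otherwise choose $i$ with $\E[w_i\mid B]\le1/N$. The function $F(u)=\pi(w_i\ge u\mid B)$ is log-concave and $F(0)=1$. By Markov's inequality, $p=F(1/4)\le4/N\le1/2$. If $p>0$, then $F(u)\ge p^{4u}$ on $[0,1/4]$, and
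\[
\frac1N\ge\int_0^{1/4}p^{4u}\,\dif u=\frac{1-p}{4\ln(1/p)}\ge\frac{1}{8\ln(1/p)} .
\]
This gives \eqref{eq:tail}.

Present $k=\lfloor n/2\rfloor$ times a pair with $\bm x=(1,\dots,1)$, and $k$ times a pair with $\bm x=\bm\iota_i$. Let $\mathcal E$ be the event that, in both groups, the frequency with which the first alternative is preferred is within $0.03$ of $\sigma(1/2)$. Put $\epsilon=\exp(-2k\cdot0.03^2)$. By Hoeffding's inequality, the comparator with $\bm w=\bm\iota_i/2$ and all $\Delta_e=\rho$ gives $\mathcal E$ probability at least $1-4\epsilon\ge1/2$.

If $\|\bm w\|_1>1$ or $w_i<1/4$, one of the two success probabilities differs from $\sigma(1/2)$ by more than $0.06$. Then $\mathcal E$ has probability at most $\epsilon$. So the mixture gives $\mathcal E$ probability at most $\epsilon+\eu^{-N/8}$. Lemma~\ref{lem:sh} yields $\eu^R(\epsilon+\eu^{-N/8})\ge1/2$, which is the first claim.

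For the second claim, present $\bm x=-\bm\iota_i$ exactly $k=\lfloor n/N\rfloor$ times for each $i$. Consider the label sequence in which the first alternative is always preferred. Its probability under $\bm w=\bm0$ is $2^{-kN}$. Since $2\sigma(-u)\le\eu^{-u/2}$, its probability under the mixture is at most $2^{-kN}(1+k/(2\beta))^{-\alpha N}$. Lemma~\ref{lem:sh} concludes the proof.
\end{proof}

\end{document}
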